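# An objective-function-free regularization algorithm with optimal complexity at every level of nonconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm for unconstrained minimization is proposed which uses derivatives of degree one to $p$, but neither objective values nor problem constants. Gratton, Jerad and Toint obtained an $\mathcal O(\epsilon^{-(p+1)/p})$ complexity in this setting by assuming a bound on negative curvature. We show that this assumption can be removed, and that it can be exploited when it holds. Let the $p$th derivative be $L$-Lipschitz, the initial gap be at most $\Delta$ and the curvature be at least $-\kappa$, with $\kappa\in[0,\infty]$. The algorithm finds a point with gradient norm at most $\epsilon$ in

$$\mathcal O\Big(N_*^{\frac{2p}{3p+1}}\min[N_*,K_*]^{\frac{p+1}{3p+1}}\Big),\qquad N_*=1+\frac{\Delta L^{1/p}}{\epsilon^{(p+1)/p}},\qquad K_*=1+\frac{\Delta\kappa}{\epsilon^2},$$

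evaluations, up to the squared logarithm of the ratio between $\Delta$ and an arbitrary initial guess. For $p=2$, the order moves from $\epsilon^{-3/2}$ through $\kappa^{3/7}\epsilon^{-12/7}$ to $\epsilon^{-6/7}$ as $\kappa$ decreases. The displayed quantity is also proved to be a lower bound for all $\Delta$, $L$, $\kappa$ and $\epsilon$, even for randomized algorithms that use function values and derivatives of every degree. Both results extend to Hölder continuous derivatives of unknown exponent.

**Keywords:** objective-function-free optimization (OFFO), evaluation complexity, regularization, weak convexity, acceleration, lower bounds.

## 1 Introduction

This paper determines how fast a first-order critical point can be found without evaluating the objective function, in terms of how nonconvex that function is. Objective-function-free (OFFO) methods are of interest because tests on achieved decrease are fragile when evaluations are noisy. Their noiseless theory shows what, if anything, is lost by giving up such tests.

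Gratton, Jerad and Toint [9] proved that their OFFAR$p$ algorithm, which uses $p$ derivatives, reaches a gradient norm of $\epsilon$ in $\mathcal O(\epsilon^{-(p+1)/p})$ iterations. This is the order achieved with function values [2], and it is optimal for general nonconvex functions [4]. Their theorem, like its stochastic extension [10], assumes a uniform lower bound on the directional derivatives of degree two to $p$. Its constant also grows quickly with the Lipschitz constant $L$, like $L^{27/4}$ for $p=2$. For $p\le2$, Marumo and Takeda [15] give methods without acceptance tests that need no such assumption, and whose constants are optimal when they are tuned with $L$ and the initial gap $\Delta$. None of these bounds improves in order when negative curvature is weak.

Gains of this kind are known in two cases. For $p=1$ and curvature at least $-\kappa$, accelerated methods have a complexity with leading term $\Delta\sqrt{L\kappa}\,\epsilon^{-2}$; see [3], the parameter-free method of [13], which uses function values, and the lower bound of [19]. For convex functions and any $p$, the order $\epsilon^{-2(p+1)/(3p+1)}$ is attained up to logarithms with known constants [7], and is a lower bound for a class of tensor methods [8]. What is the complexity between the convex and the general case when $p\geq2$, and can an OFFO method attain it without being told which case it faces?

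We answer both questions. Theorem 3.6 gives the bound announced in the abstract, with an absolute constant. It needs fewer assumptions than the theorem of [9], depends optimally on $L$, and is of smaller order whenever $\kappa\ll L^{1/p}\epsilon^{(p-1)/p}$. Theorem 3.10 gives the matching lower bound. To our knowledge, the intermediate regime had not been determined for any $p\ge2$, even with function values and known constants.

The construction draws on several earlier ideas. The weights in our accelerated cycle, and the choice of convexity inequalities in its analysis, follow the OGM-G method of Kim and Fessler [11] and its proximal versions [14]. We show that such a cycle tolerates both negative curvature and relative errors of the kind used by Monteiro and Svaiter [16]. The proximal points are computed by projection steps as in Solodov and Svaiter [17], and their cost is amortized as in Kovalev and Gasnikov [12]; see also [6]. The lower bound combines a chain with a separable potential, as in [5], the scaling of convex high-order lower bounds [1], and random rotations [4, 18].

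Section 2 describes the algorithm. Section 3 proves the upper and lower bounds, Section 4 treats second-order points, and Section 5 concludes.

## 2 An accelerated OFFO regularization algorithm

We wish to minimize $f:\mathbb R^n\to\mathbb R$ from a starting point $x_0$, under the following assumptions.

**AS.1** $f\in C^p(\mathbb R^n)$ for some $p\geq 1$.

**AS.2** For some $\Delta>0$, $f(x)\ge f(x_0)-\Delta$ for all $x$.

**AS.3** For some $L>0$ and $\beta\in(0,1]$, with $\beta=1$ if $p=1$,
$$\|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|^\beta\quad\text{for all }x,y.$$

Norms are Euclidean or induced by the Euclidean norm. We write $g=\nabla f$ and $\nu=p+\beta\ge2$. Nonconvexity is measured by a number $\kappa\in[0,\infty]$ such that
$$f(y)\ge f(x)+g(x)^T(y-x)-\frac\kappa2\|y-x\|^2\quad\text{for all }x\neq y.\tag{2.1}$$
This is no restriction, since $\kappa=\infty$ is allowed. The setting of [9] is AS.1–AS.3 with $\beta=1$, together with a fourth assumption involving a constant $\kappa_{\rm high}$. For $p\ge2$ that assumption implies (2.1) with $\kappa=|\kappa_{\rm high}|$, and for $p=2$ the two are equivalent.

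Given $\epsilon>0$, set
$$\alpha=\frac{\nu}{3\nu-2},\qquad \Lambda=L^{\frac1{\nu-1}}\epsilon^{-\frac\nu{\nu-1}},\qquad N_*=1+\Lambda\Delta,\qquad K_*=1+\frac{\Delta\kappa}{\epsilon^2},$$
and
$$C_*=N_*^{1-\alpha}\min[N_*,K_*]^{\alpha}.\tag{2.2}$$
We will use the identity
$$\frac1{1-\alpha}=\frac32+\frac1{2(\nu-1)}\in\Big(\frac32,2\Big].\tag{2.3}$$

### 2.1 The OFFACC$p$ algorithm

An *evaluation* is the computation of $\nabla f,\dots,\nabla^pf$ at one point. **The whole algorithm terminates as soon as an evaluation returns a gradient of norm at most $\epsilon$.** We do not repeat this test in the statements below.

Our models are regularizations of the Taylor polynomial
$$T_p(x,d)=f(x)+\sum_{i=1}^p\frac1{i!}\nabla^if(x)[d]^i.$$
Given a model $m$ and $\sigma,r>0$, a step $d$ is *admissible* if
$$\|d\|\le r,\qquad m(d)\le m(0),\qquad\|\nabla m(d)+\mu d\|\le\frac\sigma4\|d\|\tag{2.4}$$
for some $\mu\ge0$, with $\mu=0$ when $\|d\|<r$. A global minimizer of $m$ on the ball is admissible, but (2.4) only asks for an approximate first-order point. The value $f(x)$ cancels in (2.4) and is never needed.

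The first procedure receives vectors $y$ and $q$ and looks for $s$ such that
$$\|g(y+s)-q+\sigma s\|\le\frac\sigma2\|s\|.\tag{2.5}$$

> **Algorithm 2.1: PROX$(y,q,\sigma,r)$**
>
> **Step 0.** Set $u=0$.
>
> **Step 1.** Evaluate at $y+u$ and compute an admissible step $d$ for
> $$m(d)=T_p(y+u,d)-q^Td+\frac\sigma2\|u+d\|^2+\frac\sigma2\|d\|^2.$$
>
> **Step 2.** Set $s=u+d$ and evaluate at $y+s$. Stop with a *model failure* if
> $$\|g(y+s)-\nabla_dT_p(y+u,d)\|>\frac\sigma4\|d\|.\tag{2.6}$$
>
> **Step 3.** If (2.5) holds, return $s$. Otherwise set $h=g(y+s)-q+\sigma s$, replace $u$ by $u+(h^Td/\|h\|^2)\,h$ and go to Step 1.

The second procedure links $M$ such computations through a running average of gradients.

> **Algorithm 2.2: CYCLE$(z_0,M,\sigma,r)$**
>
> Set $q_0=0$. For $t=1,\dots,M$, set $a_t=M+1-t$ and
> $$y_t=z_{t-1}-\frac{a_t}{2\sigma}q_{t-1},\qquad s_t=\mathrm{PROX}(y_t,q_{t-1},\sigma,r),\qquad z_t=y_t+s_t,$$
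> $$q_t=q_{t-1}+\frac2{a_t+1}\big(g(z_t)-q_{t-1}\big).$$
> Return $z_M$.

The third procedure works with a guess $D$ of $\Delta$. It adjusts the cycle length $M$ and the anticipated number of cycles $K$ according to the way in which an attempt ends.

> **Algorithm 2.3: SEARCH$(D)$**
>
> **Step 0.** Set $K=M=1$.
>
> **Step 1: Direct run.** Set $N=KM$, $\sigma=N\epsilon^2/(32D)$, $r=(8D/(N\sigma))^{1/2}$ and $x=x_0$. Repeat $N$ times: compute an admissible step $d$ for $m(d)=T_p(x,d)+\frac\sigma2\|d\|^2$, replace $x$ by $x+d$ and evaluate at $x$.
>
> **Step 2: Accelerated run.** Set
> $$\sigma=\frac{KM^2\epsilon^2}{16D},\qquad r=\frac{4D}{\epsilon KM^{3/2}}.\tag{2.7}$$
> Starting from $x_0$, apply CYCLE repeatedly, each time from the output of the previous cycle. End the run at the first model failure. If $67KM$ iterations of PROX in total are performed without one, end the run and call it *exhausted*.
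>
> **Step 3: Update.** After a model failure, replace $M$ by $4M$. After exhaustion, replace $(K,M)$ by $(8K,\max[1,M/4])$. Go to Step 1.

The guess is removed by the standard device of sharing the effort over a geometric grid.

> **Algorithm 2.4: OFFACC$p$**
>
> A point $x_0$, a tolerance $\epsilon>0$ and any $D_0>0$ are given. Evaluate at $x_0$. For $b=0,1,2,\dots$ and each integer $j$ with $(1+|j|)^2\le2^b$, run SEARCH$(2^jD_0)$ from its beginning, for at most $2^b/(1+|j|)^2$ evaluations.

The algorithm is deterministic and uses none of $\Delta$, $L$, $\beta$ and $\kappa$.

## 3 Evaluation complexity for the OFFACC$p$ algorithm

We begin with the usual error bounds for Taylor polynomials.

**Lemma 3.1.** *Suppose that AS.1 and AS.3 hold and that*
$$Lr^{\nu-2}\le\sigma/4.\tag{3.1}$$
*Then, for all $x$, $\|d\|\le r$ and $0\le i\le\min[p,2]$,*
$$\|\nabla^if(x+d)-\nabla_d^iT_p(x,d)\|\le\frac\sigma4\|d\|^{2-i}.$$

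**Proof.** Taylor's formula and AS.3 bound the left-hand side by $L\|d\|^{\nu-i}$, and $\nu\ge2$. $\square$

The direct run takes care of arbitrary negative curvature.

**Lemma 3.2.** *Suppose that AS.1–AS.3 hold, $D\ge\Delta$ and $N\ge128\Lambda D$. Then the algorithm terminates during the direct run.*

**Proof.** We have $\sigma r=\epsilon/2$ and $r=16D/(N\epsilon)\le\frac18(\epsilon/L)^{1/(\nu-1)}$. Hence $Lr^{\nu-1}\le\epsilon/8$, which is (3.1).

If a step has $\|d\|<r$, then (2.4) and Lemma 3.1 give $\|g(x+d)\|\le\frac32\sigma r<\epsilon$, and the algorithm terminates. If $\|d\|=r$, they give
$$f(x)-f(x+d)\ge\frac\sigma2r^2-\frac\sigma4r^2=\frac{2D}N.$$
By AS.2, this cannot happen $N$ times in succession. $\square$

We next bound the work in PROX. The bound does not involve $L$, because the only consequence of smoothness that it needs is checked in (2.6).

**Lemma 3.3.** *Suppose that AS.1 holds and $\sigma\ge8\kappa$. Then (2.5) has a solution. If $\bar s$ is any solution, PROX performs at most $34+4\|\bar s\|^2/r^2$ iterations without model failure.*

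**Proof.** The function $\Phi(u)=f(y+u)-q^Tu+\frac\sigma2\|u\|^2$ is $\frac78\sigma$-strongly convex. Its minimizer $u_*$ solves (2.5), and
$$\|u_*\|\le\|s\|+\frac8{7\sigma}\|\nabla\Phi(s)\|\quad\text{for all }s.\tag{3.2}$$
In particular $\|u_*\|\le\frac{11}7\|\bar s\|$.

Consider an iteration that updates $u$ to $u^+$, so that $h=\nabla\Phi(s)$ and $\|h\|>\frac\sigma2\|s\|$. Since (2.4) holds and (2.6) does not,
$$\|h+(\sigma+\mu)d\|\le\frac\sigma2\|d\|.\tag{3.3}$$
Thus $d\ne0$. Squaring (3.3), with $\lambda=\sigma+\mu$, gives
$$-2\lambda h^Td\ge\|h\|^2+\tfrac34\lambda^2\|d\|^2\ge\sqrt3\,\lambda\|h\|\|d\|.$$
It follows that $u^+$ is the projection of $u$ onto the half-space $\{v:h^T(v-s)\le0\}$, and that $\|u^+-u\|^2\ge\frac34\|d\|^2$. This half-space contains $u_*$ by convexity, so
$$\|u^+-u_*\|^2\le\|u-u_*\|^2-\tfrac34\|d\|^2.$$
The sum of $\|d\|^2$ over all updating iterations is therefore at most $\frac43\|u_*\|^2$.

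Consequently, at most $\frac43\|u_*\|^2/r^2\le4\|\bar s\|^2/r^2$ of these iterations have $\|d\|=r$. For the others $\mu=0$, so (3.3) gives $\|h\|\le\frac32\sigma\|d\|$, and (3.2) gives
$$\|u_*\|<\frac{22}{7\sigma}\|h\|<5\|d\|.$$
There are at most 33 such iterations. Adding the iteration that returns proves the bound. $\square$

The following lemma is the main step. It says that a cycle behaves like a single proximal step with step size of order $M^2/\sigma$, and that its decrease also pays for the work counted in Lemma 3.3.

**Lemma 3.4.** *Suppose that AS.1 holds and $\sigma\ge8\kappa M^2$. Let $z_t$, $y_t$ and $q_t$ follow the recurrences of CYCLE, where each $s_t$ is any solution of (2.5) for $(y,q)=(y_t,q_{t-1})$. Then*
$$f(z_0)-f(z_M)\ge\frac{M^2}{16\sigma}\|g(z_M)\|^2+\frac\sigma8\sum_{t=1}^M\|s_t\|^2.\tag{3.4}$$

**Proof.** Dividing $f$, $\kappa$ and the $q_t$ by $\sigma$, we may assume that $\sigma=1$. Write
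$$f_t=f(z_t),\qquad g_t=g(z_t),\qquad e_t=g_t-q_{t-1},\qquad v_t=z_t-z_{t-1}=s_t-\frac{a_t}2q_{t-1},$$
$$S=\sum_{t=1}^M\|s_t\|^2,\qquad V=\sum_{t=1}^M\frac{\|v_t\|^2}{a_t},\qquad c_t=\frac{a_t(a_t+1)}2,\qquad c_{M+1}=0.$$
Then $c_t-c_{t+1}=a_t$, $q_t=q_{t-1}+(a_t/c_t)e_t$ and $q_M=g_M$.

Squaring (2.5) gives $-e_t^Ts_t\ge\frac12\|e_t\|^2+\frac38\|s_t\|^2$. The recurrence for $q_t$ gives
$$\frac{a_t}2e_t^Tq_{t-1}=\frac{c_t}4\big(\|q_t\|^2-\|q_{t-1}\|^2\big)-\frac{a_t^2}{4c_t}\|e_t\|^2.$$
Adding these relations and using $a_t^2\le2c_t$, we obtain
$$-e_t^Tv_t\ge\frac38\|s_t\|^2+\frac{c_t}4\big(\|q_t\|^2-\|q_{t-1}\|^2\big).\tag{3.5}$$
We also have, from (2.1),
$$f_{t-1}-f_t\ge-g_t^Tv_t-\frac\kappa2\|v_t\|^2,\tag{3.6}$$
$$f_M-f_t\ge g_t^T(z_M-z_t)-\frac\kappa2\|z_M-z_t\|^2.\tag{3.7}$$
We sum these inequalities in two ways.

*The unweighted sum.* Summation by parts shows that
$$\sum_tc_t(\|q_t\|^2-\|q_{t-1}\|^2)=\sum_ta_t\|q_t\|^2\ge0.$$
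Moreover,
$$-q_{t-1}^Tv_t=\frac2{a_t}\big(\|v_t\|^2-s_t^Tv_t\big)\ge\frac{\|v_t\|^2}{a_t}-\|s_t\|^2.$$
Sum (3.6), and use $g_t=e_t+q_{t-1}$, (3.5) and $a_t\le M$. This yields
$$f_0-f_M\ge\Big(1-\frac{\kappa M}2\Big)V-\frac58S.\tag{3.8}$$

*The weighted sum.* Let $w_t=1/c_t$ for $t\le M$. Multiply (3.6) by $w_t$ for $1\le t\le M$, multiply (3.7) by $w_{t+1}-w_t>0$ for $1\le t<M$, and add. The left-hand sides sum to $w_1(f_0-f_M)$.

For $t<M$, the recurrence for $q_t$ reads $w_{t+1}q_t=w_tq_{t-1}+(w_{t+1}-w_t)g_t$. Since $z_M-z_i=\sum_{t>i}v_t$, the vector multiplying $v_t$ on the right-hand side is
$$-w_tg_t+\sum_{i<t}(w_{i+1}-w_i)g_i=-w_tg_t+w_tq_{t-1}=-w_te_t.$$
For the terms in $\kappa$, we first have $\sum_tw_t\|v_t\|^2\le V$. Next, for $t<M$,
$$w_{t+1}-w_t=\frac4{(a_t-1)a_t(a_t+1)},\qquad\|z_M-z_t\|^2\le(a_t-1)\sum_{i>t}\|v_i\|^2,$$
and hence
$$\sum_{t<M}(w_{t+1}-w_t)\|z_M-z_t\|^2\le\sum_i\|v_i\|^2\sum_{a>a_i}\frac4{a(a+1)}\le4V.$$
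Thus $w_1(f_0-f_M)\ge-\sum_tw_te_t^Tv_t-\frac52\kappa V$. Inserting (3.5), multiplying by $c_1$ and using $c_1w_t\ge1$, we find
$$f_0-f_M\ge\frac{c_1}4\|g_M\|^2+\frac38S-\frac52\kappa c_1V.\tag{3.9}$$

Finally, add (3.8) to three times (3.9). Because $M^2/2\le c_1\le M^2$,
$$4(f_0-f_M)\ge\frac38M^2\|g_M\|^2+\frac12S+(1-8\kappa M^2)V.$$
The last term is nonnegative, and (3.4) follows. $\square$

The way in which an accelerated run ends therefore tells us which parameter was too small.

**Lemma 3.5.** *Suppose that AS.1–AS.3 hold and $D\ge\Delta$.*

1. *If an accelerated run ends with a model failure, then $KM^{1/(1-\alpha)}<64\Lambda D$.*
2. *If it is exhausted, then $K<128\kappa D/\epsilon^2$.*

**Proof.** By (2.7), $\sigma r=\epsilon\sqrt M/4$ and $\sigma r^2=D/(KM)$.

If $KM^{1/(1-\alpha)}\ge64\Lambda D$, then (2.3) gives $r\le\frac1{16}(\epsilon\sqrt M/L)^{1/(\nu-1)}$. Hence $Lr^{\nu-1}\le\sigma r/4$, and Lemma 3.1 excludes (2.6). This proves the first statement.

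Suppose now that the run is exhausted although $K\ge128\kappa D/\epsilon^2$, that is, $\sigma\ge8\kappa M^2$. The algorithm has not terminated, so by (3.4) every completed cycle decreases $f$ by more than $M^2\epsilon^2/(16\sigma)=D/K$. At most $K-1$ cycles are thus completed, and at most $K$ are started.

If the last cycle was interrupted, complete it for the purpose of the analysis, using arbitrary solutions of (2.5) for the missing $s_t$. These exist by Lemma 3.3. Lemma 3.4 applies to all the cycles, and AS.2 shows that the sum of all the $\|s_t\|^2$ is at most $8D/\sigma$. By Lemma 3.3, which also covers an interrupted call, the number of PROX iterations actually performed is at most
$$34KM+\frac{32D}{\sigma r^2}=66KM.$$
This contradicts exhaustion. $\square$

We can now state the main result.

**Theorem 3.6.** *Suppose that AS.1–AS.3 hold, and let $\kappa\in[0,\infty]$ satisfy (2.1). Then OFFACC$p$ finds a point $x_\epsilon$ with $\|g(x_\epsilon)\|\le\epsilon$ after at most*
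$$2^{23}\Big(2+\Big|\log_2\frac\Delta{D_0}\Big|\Big)^2\,N_*^{1-\alpha}\min[N_*,K_*]^\alpha$$
*evaluations of $\{\nabla^if\}_{i=1}^p$, and no evaluation of $f$.*

**Proof.** Let $j=\lceil\log_2(\Delta/D_0)\rceil$ and $D=2^jD_0\in[\Delta,2\Delta)$. Consider SEARCH$(D)$ without a limit on evaluations, and put $Q=KM^{1/(1-\alpha)}$. Note that $M$ is always a power of 4. We claim that, throughout,
$$K\le2^{11}K_*\qquad\text{and}\qquad Q\le2^{11}N_*.\tag{3.10}$$
Both bounds hold initially. The value of $K$ changes only after exhaustion, when Lemma 3.5 gives $K<256K_*$. This proves the first bound. For the second, there are three kinds of update.

- After a model failure, $Q<128N_*$ by Lemma 3.5, and $Q$ is multiplied by $4^{1/(1-\alpha)}\le16$.
- After exhaustion with $M\ge4$, $Q$ is multiplied by $8\cdot4^{-1/(1-\alpha)}\le1$.
- After exhaustion with $M=1$, $Q=K$ is multiplied by 8. The preceding direct run did not terminate, so $K<256N_*$ by Lemma 3.2.

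This proves (3.10). Since $K\le Q$, we deduce that
$$KM=K^\alpha Q^{1-\alpha}\le2^{11}C_*.$$
Every update at least doubles $KM$, and Steps 1 and 2 together use at most $135KM$ evaluations. Hence SEARCH$(D)$ terminates within $E=270\cdot2^{11}C_*$ evaluations.

OFFACC$p$ therefore terminates no later than the first round $b$ with $2^b\ge(1+|j|)^2E$. Round $b$ costs at most $2^b\sum_{i\in\mathbb Z}(1+|i|)^{-2}<3\cdot2^b$ evaluations. The total is at most $1+12(1+|j|)^2E$, which implies the stated bound. $\square$

We have not tried to reduce the numerical constant. Since $C_*\le N_*$, taking $\beta=1$ gives the $\mathcal O(\epsilon^{-(p+1)/p})$ bound of [9] for every $p$, without the curvature assumption and with the factor $L^{1/p}$. The case of Lipschitz continuous Hessians deserves a separate statement.

**Corollary 3.7.** *Let $p=2$, $\beta=1$ and $\epsilon^{3/2}\le\Delta L^{1/2}$ in Theorem 3.6. Then the number of gradient and Hessian evaluations is at most an absolute constant times*
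$$\Big(2+\Big|\log_2\frac\Delta{D_0}\Big|\Big)^2\min\left[\frac{\Delta L^{1/2}}{\epsilon^{3/2}},\ \frac{\Delta\kappa^{3/7}L^{2/7}}{\epsilon^{12/7}}+\frac{\Delta^{4/7}L^{2/7}}{\epsilon^{6/7}}\right].$$

For example, $\kappa=\epsilon$ gives $\mathcal O(\epsilon^{-9/7})$.

No finer analysis of OFFAR$p$ could give such a bound. Take a smooth convex function of one variable with slope $-2\epsilon$ on $(-\infty,1/\epsilon]$ which is constant on $[1/\epsilon+1,\infty)$. The regularization parameter of OFFAR$p$ is bounded away from zero, so its model decrease condition forces steps of length $\mathcal O(\epsilon^{1/p})$ on the linear part. From the origin it needs at least a multiple of $\epsilon^{-(p+1)/p}$ iterations, although $\kappa=0$.

We now show that no algorithm can improve on $C_*$. Fix a nondecreasing $C^\infty$ function $\omega:\mathbb R\to[0,1]$, equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$, and let $\Omega(t)=\int_{-\infty}^t\omega$. Given integers $K,M\ge1$, let $N=KM$. Set $\iota=0$ if $K=1$ and $\iota=1$ otherwise. For $\xi\in\mathbb R^N$, with the convention $\xi_0=2$, define
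$$G(\xi)=\frac1M\sum_{i=1}^N\Big[\Omega\big(M(\xi_{i-1}-\xi_i)\big)+\Upsilon(\xi_i)\Big],\qquad\Upsilon(t)=\Omega(-t)-\iota\big[\Omega(t)-\Omega(t-2)\big].\tag{3.11}$$
The function $\psi=-\Upsilon'$ takes values in $[0,1]$. It equals 1 on $(-\infty,-1]$, and also on $[1,2]$ if $\iota=1$. The only nonconvex terms of $G$ have curvature $\mathcal O(1/M)$. Nevertheless, its gradient stays large until the last coordinate has moved.

**Lemma 3.8.** *If $\xi_N<1$, there is a set $I$ of at most $7M$ consecutive indices such that $\xi_i<2$ for $i\in I$ and $\sum_{i\in I}\partial_iG(\xi)\le-\frac14$.*

**Proof.** Put $J_i=\omega(M(\xi_{i-1}-\xi_i))$ for $i\le N$, and $J_{N+1}=0$. Then
$$\partial_iG=J_{i+1}-J_i-\psi(\xi_i)/M.$$
Let $a\le N$ be the largest index with $\xi_{a-1}\ge2$, so that $\xi_i<2$ for $i\ge a$. If the conclusion fails, then
$$J_j>J_i+\frac1M\sum_{l=i}^{j-1}\psi(\xi_l)-\frac14\qquad\text{for }a\le i<j\le\min[i+7M,N+1].\tag{3.12}$$

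We first claim that $J_b>\frac34$ for some $b\in\{a,\dots,N\}$. Otherwise $\xi_{i-1}-\xi_i<1/M$ for all $i\ge a$, and $\xi_N<1$ forces $N\ge a+M$. In particular $K>1$. Moreover, $\xi_i\in(1,2)$ for $a\le i<a+M$, so (3.12) gives $J_{a+M}>\frac34$, a contradiction.

By (3.12), $J_j>\frac12$ for $b<j\le\min[b+7M,N+1]$. As $J_{N+1}=0$, we must have $b+7M\le N$. For these $j$ we also have $\xi_{j-1}-\xi_j>1/(2M)$. Hence $\xi_j<-1$ for $b+6M\le j\le b+7M$. Applying (3.12) between these two indices gives $J_{b+7M}>\frac12+1-\frac14>1$, which is impossible. $\square$

In the next two statements, an *algorithm* is any measurable rule that selects each evaluation point from a random seed and the earlier answers. An answer contains the function value and the derivatives of all degrees. The rule may know all problem constants, and its output is counted as an evaluation point. A random rotation forces such an algorithm to discover the coordinates of $G$ one at a time, as the following lemma records. Its proof is in the appendix.

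**Lemma 3.9.** *There is $\ell\ge1$, depending only on $p$, with the following property. For all integers $K,M\ge1$ and every algorithm, there are $n$ and $F\in C^\infty(\mathbb R^n)$ such that*
$$F(0)-\inf F\le4K,\qquad\nabla^2F\succeq-\frac{\iota\ell}MI,\qquad\|\nabla^jF\|\le\ell M^{j-1}\quad(2\le j\le p+1),$$
*and, with probability at least $\frac12$, $\|\nabla F\|\ge1/(12\sqrt M)$ at each of the first $KM$ evaluation points.*

**Theorem 3.10.** *There is $c_p>0$, depending only on $p$, with the following property. Let $\beta$ be as in AS.3, and let $\Delta,L,\epsilon>0$ and $\kappa\in[0,\infty]$. For every algorithm there are $n$ and $f\in C^\infty(\mathbb R^n)$ satisfying AS.1–AS.3 and (2.1), with $x_0=0$, such that, with probability at least $\frac12$, the gradient norm exceeds $\epsilon$ at each of the first $\lfloor c_pC_*\rfloor$ evaluation points.*

**Proof.** Let $c=1/(1352\ell)$ and $c_p=c/6$. If $c\Lambda\Delta<1$, then $c_pC_*\le c_pN_*<1$ and there is nothing to prove. Otherwise set
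$$K=\max\Big[1,\big\lfloor c\min[\Lambda\Delta,\Delta\kappa/\epsilon^2]\big\rfloor\Big],\qquad M=\big\lfloor(c\Lambda\Delta/K)^{1-\alpha}\big\rfloor\ge1.$$
Since $K\ge\frac c3\min[N_*,K_*]$ and $\Lambda\Delta\ge N_*/2$, we have
$$KM\ge\tfrac12K^\alpha(c\Lambda\Delta)^{1-\alpha}\ge c_pC_*.$$

Define $f(x)=AF(x/\rho)$, where $A=\Delta/(4K)$ and $A/\rho=13\epsilon\sqrt M$. Here $F$ is given by Lemma 3.9 for the correspondingly rescaled algorithm. Then AS.2 holds and, with probability at least $\frac12$, the first $KM$ gradients have norm at least $\frac{13}{12}\epsilon$.

If $K=1$, $f$ is convex. Otherwise its negative curvature is bounded by
$$\frac{\ell A}{M\rho^2}=\frac{676\,\ell K\epsilon^2}\Delta\le\kappa.$$
Thus (2.1) holds in both cases.

Finally, $\nabla^pF$ is $\beta$-Hölder with constant $2\ell M^{\nu-1}$. For $p=1$ this follows from the bound on $\nabla^2F$. For $p\ge2$ it follows from the inequality $\min[\ell M^pt,2\ell M^{p-1}]\le2\ell M^{\nu-1}t^\beta$. The Hölder constant of $\nabla^pf$ is therefore at most
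$$\frac{2\ell M^{\nu-1}A}{\rho^\nu}=26\,\ell\epsilon^\nu\Big(\frac{52KM^{1/(1-\alpha)}}\Delta\Big)^{\nu-1}\le26\,\ell(52c)^{\nu-1}L\le L,$$
and AS.3 holds. $\square$

## 4 Second-order optimality

Let $p\ge2$, and suppose that we also require $\lambda_{\min}[\nabla^2f(x_\epsilon)]\ge-\epsilon_2$ for some $\epsilon_2>0$. If $\kappa\le\epsilon_2$ this is automatic, and Theorem 3.6 applies unchanged. The general case is covered by three modifications of the algorithm.

- The eigenvalue condition is added to the termination test.
- SEARCH$(D)$ performs only direct runs, for $N=1,2,4,\dots$, with $\sigma=\min[N\epsilon^2/(32D),\epsilon_2/2]$ and $r=(8D/(N\sigma))^{1/2}$.
- An admissible step with $\|d\|<r$ must also satisfy $\nabla^2m(d)\succeq-\frac\sigma4I$, as a minimizer of the model does.

**Theorem 4.1.** *Suppose that AS.1–AS.3 hold with $p\geq2$. The number of evaluations used by the modified algorithm to find $x_\epsilon$ with $\|g(x_\epsilon)\|\le\epsilon$ and $\lambda_{\min}[\nabla^2f(x_\epsilon)]\ge-\epsilon_2$ is at most an absolute constant times*
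$$\Big(2+\Big|\log_2\frac\Delta{D_0}\Big|\Big)^2\big(1+\Lambda\Delta+\Lambda_2\Delta\big),\qquad\text{where }\Lambda_2=(8L)^{\frac2{\nu-2}}\epsilon_2^{-\frac\nu{\nu-2}}.$$

**Proof.** Let $D\in[\Delta,2\Delta)$ and $N\ge\max[128\Lambda D,16\Lambda_2D]$. If $\sigma=N\epsilon^2/(32D)$, then (3.1) holds as in Lemma 3.2. If $\sigma=\epsilon_2/2$, it holds because
$$r^2=\frac{16D}{N\epsilon_2}\le\Big(\frac{\epsilon_2}{8L}\Big)^{2/(\nu-2)}.$$
Steps of length $r$ again decrease $f$ by at least $2D/N$. Unless the algorithm has already terminated, one of the $N$ steps is therefore shorter. For that step, Lemma 3.1 gives
$$\|g(x+d)\|\le\tfrac32\sigma r<\epsilon,\qquad\nabla^2f(x+d)\succeq-\tfrac32\sigma I\succeq-\epsilon_2I.$$
Summing over the doubling values of $N$, and then over the rounds as in Theorem 3.6, completes the proof. $\square$

For $\beta=1$ this is the order $\max[\epsilon^{-(p+1)/p},\epsilon_2^{-(p+1)/(p-1)}]$ of [9], again without any curvature assumption.

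## 5 Conclusions and perspectives

The dimension-free evaluation complexity of finding an approximate first-order point under AS.1–AS.3 and (2.1) is of order $C_*$, for every degree $p$ and every level of nonconvexity. A deterministic method attains this order without function values and without knowing $L$, $\beta$ or $\kappa$, provided that $\Delta$ is known to within a constant factor. With an arbitrary guess of $\Delta$, it loses a squared logarithm that does not depend on $\epsilon$, $L$ or $\kappa$. Our lower bound lets the algorithm know $\Delta$, and so says nothing about that factor.

For fixed $\kappa>0$ and $\epsilon\to0$, Theorem 3.10 shows that the exponent of [9] cannot be lowered. In that regime the improvement lies in the assumptions and in the dependence on $L$ and $\Delta$. The order itself improves when $\kappa$ is small compared with $L^{1/(\nu-1)}\epsilon^{(\nu-2)/(\nu-1)}$.

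The algorithm was designed for its worst-case guarantee. It restarts from $x_0$, assumes exact derivatives, and has not been tested numerically. It would be useful to replace the global constant $\kappa$ by the curvature met along the iterates, and to learn how much of Lemma 3.4 survives noise.

## Appendix: Proof of Lemma 3.9

We use the fact that the norm of a symmetric tensor $W$ of order $j$ equals $\max_{\|v\|=1}|W[v]^j|$.

*Bounds on $G$.* Since $0\le\Omega(t)\le\max[t,0]$, $\Upsilon(0)=0$ and $\Upsilon\ge-2$, we have $G(0)\le2$ and $G\ge-2K$. The formula for $\partial_iG$ gives $\|\nabla G\|\le2\sqrt N$.

For a unit vector $v$, with $v_0=0$, and for $j\ge2$, we have $\sum_i|v_i|^j\le1$ and $\sum_i|v_{i-1}-v_i|^j\le2^j$. Together with the convexity of $\Omega$, this shows that
$$\|\nabla^jG\|\le\ell_0M^{j-1}\quad(2\le j\le p+1),\qquad\nabla^2G\succeq-\frac{\iota\ell_0}MI,$$
where $\ell_0$ depends only on $p$. Set $\ell=\ell_0+1$.

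*The function $F$.* Let $U=(U_1,\dots,U_N)\in\mathbb R^{n\times N}$ have orthonormal columns, and define
$$G_U(x)=G(U^Tx),\qquad\chi(x)=1-\omega(\|x\|/2),\qquad H(x)=\sqrt{1+\|x\|^2}-1.$$
The function $\chi$ equals 1 for $\|x\|\le1$ and 0 for $\|x\|\ge2$. Each derivative of $\chi$ and $H$ of positive order is bounded independently of $n$, as one sees by restricting to the plane spanned by $x$ and $v$.

For $R\ge1$ let $P(x)=\chi(x/R)G_U(x)$. Since $|G_U(x)|\le6\sqrt NR$ for $\|x\|\le2R$, Leibniz's rule gives a constant $B\ge1$, independent of $R$, $n$ and $U$, such that
$$\|\nabla P(x)\|\le B,\qquad\|\nabla^jP(x)-\chi(x/R)\nabla^jG_U(x)\|\le B/R\quad(2\le j\le p+1).$$
Define
$$F(x)=P(x)+12BR\,H(x/R).$$
Then $F(0)-\inf F\le2+2K\le4K$. The bounds on $\nabla^jF$ hold when $R$ is large enough, because $\nabla^jF-\chi(\cdot/R)\nabla^jG_U=\mathcal O(1/R)$ for $2\le j\le p+1$.

The function $H$ is convex, and $\nabla^2H\succeq5^{-3/2}I\succeq\frac1{12}I$ on the ball of radius 2. The second term of $F$ thus has Hessian at least $(B/R)I$ on the support of $P$. Hence, everywhere,
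$$\nabla^2F(x)\succeq\chi(x/R)\nabla^2G_U(x)\succeq-\frac{\iota\ell}MI.$$

*Points with large gradient.* If $\|x\|\ge R$, then $\|\nabla F(x)\|\ge12B/\sqrt2-B>1$.

Suppose instead that $\|x\|<R$ and $U_N^Tx<1$. Apply Lemma 3.8 to $\xi=U^Tx$, and let $v$ be the indicator vector of $I$ scaled to unit norm. Then $\xi^Tv\le2\sqrt{7M}$, and
$$\nabla F(x)^TUv=\nabla G(\xi)^Tv+\frac{12B\,\xi^Tv}{\sqrt{R^2+\|x\|^2}}\le-\frac1{4\sqrt{7M}}+\frac{24B\sqrt{7M}}R\le-\frac1{12\sqrt M}$$
when $R$ is large enough. Fix such an $R$, independently of $n$ and $U$.

*The random rotation.* Draw $U$ uniformly, independently of the seed. Let $F_t$ be defined like $F$, with the sum in (3.11) restricted to $i\le t$. Consider the auxiliary run in which the $t$th evaluation, at a point $\tilde x_t$, is answered using $F_t$. Then $\tilde x_t$ depends only on the seed and on $U_1,\dots,U_{t-1}$.

Conditionally on these, each $U_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. Chebyshev's inequality gives
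$$\mathbb P\Big(\|\tilde x_t\|\le2R\ \text{ and }\ |U_i^T\tilde x_t|\ge\frac1{4M}\Big)\le\frac{64M^2R^2}{n-N}.$$
Choose $n\ge N+128N^2M^2R^2$. With probability at least $\frac12$, none of these events occurs for $1\le t\le i\le N$.

In that case $F=F_t$ in a neighbourhood of $\tilde x_t$, for each $t\le N$. Indeed, either $\|\tilde x_t\|>2R$ and the cutoff vanishes nearby, or all the terms of (3.11) with $i>t$ vanish nearby. By induction, the run on $F$ coincides with the auxiliary run. Each of its first $N$ points satisfies $\|\tilde x_t\|\ge R$ or $U_N^T\tilde x_t<1$, and so has gradient norm at least $1/(12\sqrt M)$.

By averaging, there is a fixed $U$ for which this holds with probability at least $\frac12$ over the seed. $\square$
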